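# The Optimal Modulus in the Enlarged Inclusion of Subdifferentials

Claude

*Autonomous unpublished manuscript*

*Abstract.* For a locally Lipschitz function $g$, let $\omega(\gamma)$ be the supremum of the Lipschitz constants of $f-g$ over the proper lower semicontinuous functions $f$ whose subdifferential lies in the $\gamma$-enlargement of that of $g$. For the Clarke subdifferential on any Banach space of dimension at least two, the functions $\omega$ that occur are exactly those for which $\omega(\gamma)-\gamma$ is nonnegative and nondecreasing and $\omega(\gamma)/\gamma$ is nonincreasing. For the limiting subdifferential on any Hilbert space of dimension at least two, the second restriction fails. Subject to the first, $\omega$ can be any function with $\omega(\gamma)/\gamma$ nondecreasing, or any function with $\omega(\gamma)\ge18\gamma$. In particular, for the limiting subdifferential of a Lipschitz function on the Euclidean plane, the Thibault–Zagrodny estimate can hold for every $\gamma<1$ and fail at $\gamma=1$ by an arbitrarily large factor.

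## 1 Introduction

By a theorem of Rockafellar [14], a proper lower semicontinuous convex function on a Banach space $E$ is determined by its subdifferential up to a constant. Thibault and Zagrodny [16] found a stable form of this theorem. For such a function $g$ and any proper lower semicontinuous $f$, the inclusion

$$\partial f(x)\subset\partial g(x)+\gamma\mathbb B\quad\text{for all }x\tag{1.1}$$

forces the two effective domains to agree and gives, on that domain,

$$\operatorname{Lip}(f-g)\le\gamma.\tag{1.2}$$

Ngai, Luc and Théra [12] obtained the same conclusion for approximate convex $g$, and Thibault and Zagrodny [17] obtained it for subdifferentially and directionally stable $g$. Other sufficient conditions for determination are due to Borwein and Moors [1], Thibault and Zagrodny [18], Zajíček [19] and Lassonde [9, 10]. In the opposite direction, Rockafellar [15] showed that a Lipschitz function need not be determined by its Clarke subdifferential. This can happen for differentiable functions [3], and it is generic [2].

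The hypotheses of [12, 16, 17] give (1.2) for all $\gamma$ at once, while the counterexamples already fail at $\gamma=0$. This leaves several ways in which one might hope to improve [17]. Does determination alone imply (1.2), or at least some estimate tending to zero with $\gamma$? Does a bound $C\gamma$ improve itself to $\gamma$? Does (1.2) for small $\gamma$ imply (1.2) for all $\gamma$?

We answer these questions by studying the best constant $\omega_g(\gamma)\in[0,+\infty]$ that can replace $\gamma$ in (1.2), for a locally Lipschitz $g$. Section 3 shows that this modulus always satisfies

$$\omega(\gamma+t)\ge\omega(\gamma)+t\quad\text{for all }\gamma,t\ge0,\tag{1.3}$$

and that $\omega_g(\gamma)/\gamma$ is nonincreasing for the Clarke subdifferential. In Section 4 we prove that these two conditions describe all Clarke moduli, in every Banach space of dimension at least two. For that subdifferential the first two answers are thus negative and the third is positive.

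Section 5 treats the limiting subdifferential on Hilbert spaces of dimension at least two, where even the third answer is negative. We realize every function satisfying (1.3) for which $\min\{\omega(\gamma)/\gamma,18\}$ is nondecreasing. We also show that, with $g$ globally Lipschitz, the set of $\gamma$ for which (1.1) implies (1.2) can be any initial interval of $[0,+\infty[$. We do not obtain a complete list of limiting moduli, but the result shows that (1.3) is the only restriction up to a factor $18$.

## 2 Preliminaries

Let $E\ne\{0\}$ be a real Banach space. The symbol $\mathbb B$ stands for the closed unit ball of the space at hand, and $|\cdot|$ for a Euclidean norm. We write $\partial^F$ and $\partial^C$ for the Fréchet and Clarke subdifferentials. The limiting subdifferential $\partial^Lf(x)$ consists of the weak limits of sequences $x_n^\star\in\partial^Ff(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$. It is used only in Hilbert and finite dimensional spaces. The symbol $\partial$ means either $\partial^C$ or $\partial^L$.

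We need the following facts. The first is [17, Theorem 4.1] with $g=0$. For the next two, see [4, Chapter 2] and [11, Chapters 1–3].

**(P1)** If $f$ is proper and lower semicontinuous on an open convex set $X$, and $\partial f\subset M\mathbb B$ there, then $f$ is finite and $M$-Lipschitz on $X$.

**(P2)** For locally Lipschitz functions, $\partial^Ff\subset\partial^Lf$ and $\partial^Cf=\overline{\operatorname{co}}\,\partial^Lf$. One has $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$, with equality if one term is $C^1$. For a continuous linear map $T$, one has $\partial(f\circ T)(x)\subset T^\star\partial f(Tx)$, with equality if $T$ is onto.

**(P3)** Let $f$ be Lipschitz on an open convex subset of a finite dimensional space. Then $f$ is differentiable almost everywhere, $\partial^Lf$ has closed graph, and $\partial^Cf(x)$ is the convex hull of the limits of gradients at points tending to $x$. If $\nabla f\in D$ almost everywhere, then $f(y)-f(x)\le\sup_{p\in D}\langle p,y-x\rangle$.

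**(P4)** In finite dimension, let continuous functions $f_j$ converge to $f$ uniformly near $x$. Then each $p\in\partial^Ff(x)$ is a limit of elements $p_j\in\partial^Ff_j(x_j)$ with $x_j\to x$.

For (P4), take a $C^1$ function $\theta$ with $\nabla\theta(x)=p$ such that $f-\theta$ has a strict local minimum at $x$, and minimize $f_j-\theta$ near $x$.

## 3 The Modulus of Enlarged Inclusion

In this section we define the modulus, find the restrictions on it, and prepare the constructions common to both subdifferentials.

***Definition 3.1*** Let $g\colon E\to\mathbb R$ be locally Lipschitz and let $X\subset E$ be nonempty, open and convex. A proper lower semicontinuous function $f$ on $X$ is *$\gamma$-admissible* on $X$ if (1.1) holds on $X$. We put

$$\omega_g(\gamma):=\sup\{\operatorname{Lip}(f-g): f\text{ is }\gamma\text{-admissible on }E\}.$$

We denote by $\bar\omega_g(\gamma)$ the supremum of the Lipschitz constants of $f-g$ on $X$, taken over all such $X$ and all $f$ that are $\gamma$-admissible on $X$. A superscript $C$ or $L$ specifies the subdifferential.

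Clearly $\omega_g\le\bar\omega_g$. By (P1) and the connectedness of $X$, admissible functions are finite and locally Lipschitz. By (P2), $f-g$ is locally $\gamma$-Lipschitz on any open set where $g$ is $C^1$.

***Proposition 3.1*** *Let $g\colon E\to\mathbb R$ be locally Lipschitz.*

(a) *The function $\omega_g$ satisfies (1.3), and $\omega_g(\gamma)\le\gamma+2\operatorname{Lip}g$.*

(b) *The ratio $\omega_g^C(\gamma)/\gamma$ is nonincreasing on $]0,+\infty[$.*

(c) *If $E$ is a Hilbert space, then $\omega_g^L\le\omega_g^C$. If moreover $g$ is Lipschitz and $\omega_g^L(\gamma)=\gamma$ for all $\gamma$, then $\omega_g^C(\gamma)=\gamma$ for all $\gamma$.*

**Proof** (a) If $f$ is $\gamma$-admissible and $\|x^\star\|=t$, then $f+x^\star$ is $(\gamma+t)$-admissible. A suitable $x^\star$ increases any given difference quotient of $f-g$ by $t$. The upper bound follows from (P1).

(b) Let $0<t<1$. Since $\partial^Cg(x)$ is convex, (P2) shows that $(1-t)g+tf$ is $t\gamma$-admissible whenever $f$ is $\gamma$-admissible. Hence $\omega_g^C(t\gamma)\ge t\omega_g^C(\gamma)$.

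(c) Taking closed convex hulls in (1.1) gives the first claim. For the second, put $\ell=\operatorname{Lip}g$. If $k=\sum t_ik_i$ is a convex combination of points of $\partial^Lg(x)$ and $\|w\|\le\gamma$, then

$$\sum t_i\|k+w-k_i\|^2=\|w\|^2+\sum t_i\|k_i\|^2-\|k\|^2\le\gamma^2+\ell^2.$$

So $\partial^Cg(x)+\gamma\mathbb B\subset\partial^Lg(x)+\gamma'\mathbb B$ for every $\gamma'>\sqrt{\gamma^2+\ell^2}$. It follows that $\omega_g^C(\gamma)\le\sqrt{\gamma^2+\ell^2}$. The nonnegative nondecreasing function $\omega_g^C(\gamma)-\gamma$ thus tends to zero at infinity, and so it vanishes. ∎

Fix $a\in E^\star$ of norm one. We call a Lipschitz function on $E$ a *block* if it vanishes outside some slab $\{x:|\langle a,x\rangle|\le T\}$.

***Proposition 3.2*** *For any nonempty countable family of blocks $g_i$, there is a locally finite sum $g$ of translates of the $g_i$ such that*

$$\sup_i\omega_{g_i}\le\omega_g\le\bar\omega_g\le\sup_i\bar\omega_{g_i}\quad\text{and}\quad\operatorname{Lip}g\le\sup_i\operatorname{Lip}g_i.$$

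**Proof** Translate the blocks so that their slabs are at mutual distance at least one, and add them. Near each point, $g$ agrees with one translated block. This gives the upper bounds, since a local Lipschitz bound on a convex set is a global one.

Now let $g_i+h$ be $\gamma$-admissible for the translated block $g_i$. Near its slab we have $g=g_i$. Outside the slab we have $\partial h\subset\gamma\mathbb B$. By (P2), $g+h$ is $\gamma$-admissible for $g$. ∎

The next lemma supplies the sets on which our blocks are nonsmooth. They can be crossed freely in prescribed directions, yet they are not removable for the intrinsic metric, a notion studied in [8].

***Lemma 3.1*** *Let $Y$ be a finite dimensional normed space, let $A\subset Y^\star\setminus\{0\}$ be nonempty and compact, and put*

$$N(p):=\max_{a'\in A}\operatorname{dist}(p,\mathbb Ra').$$

*Let $1<R'<R$. Assume that $\|p\|\le RN(p)$ for all $p$, and that some $p_0$ satisfies $N(p_0)<1$ and $\|p_0\|>R'$. Then there are a nonempty compact nowhere dense set $F\subset Y$ and a function $h_*\colon Y\to\mathbb R$ such that:*

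(a) *$F$ misses the hyperplanes $\{\langle a_j,\cdot\rangle=c_j\}$ for a dense sequence $(a_j,c_j)$ in $A\times\mathbb R$;*

(b) *$h_*$ is locally $1$-Lipschitz off $F$, and $R'<\operatorname{Lip}h_*\le R$.*

**Proof** Fix the dense sequence and an open ball $\Omega$ around zero. Take $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta(0)=1$. For small $\delta$, the function $h_0(y)=\delta\zeta(y)\sin(\langle p_0,y\rangle/\delta)$ satisfies $N(\nabla h_0)<1$. Also $\nabla h_0(0)=p_0$, so $\operatorname{Lip}h_0>R'$.

We construct $h_j\in C_c^\infty(\Omega)$, as uniformly close to $h_{j-1}$ as we wish, and a closed slab $\Sigma_j$ containing the $j$th hyperplane in its interior, so that

$$N(\nabla h_j)<1\ \text{ on }Y,\qquad\|\nabla h_j\|<1\ \text{ on }\Sigma_1\cup\dots\cup\Sigma_j.\tag{3.1}$$

Near each point there is a constant $t$ with $\|\nabla h_{j-1}+ta_j\|<1$, and $t=0$ works off the support of $h_{j-1}$. A partition of unity gives $\psi\in C_c^\infty(\Omega)$ with $\|\nabla h_{j-1}+\psi a_j\|<1$ everywhere. Put

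$$h_j(y)=h_{j-1}(y)+\delta\psi(y)\arctan\frac{\langle a_j,y\rangle-c_j}{\delta}.$$

Up to a uniform error $O(\delta)$, the gradient of $h_j$ is a convex combination of $\nabla h_{j-1}$ and $\nabla h_{j-1}+\psi a_j$, and on the $j$th hyperplane it is the latter. The strict bounds on these two fields are uniform, since their supports are compact. As $N$ is convex and $N\le\|\cdot\|$, we obtain (3.1) by taking $\delta$ small and then $\Sigma_j$ thin.

If the successive changes are small enough, $h_j$ converges uniformly to a function $h_*$ with $\operatorname{Lip}h_*>R'$. By (3.1), $h_*$ is $R$-Lipschitz on $Y$ and $1$-Lipschitz on each slab. Take $F=\overline\Omega\setminus\bigcup_j\operatorname{int}\Sigma_j$. It is nowhere dense by (a) and nonempty by (b). ∎

***Remark 3.1*** Let $P\colon E\to Y$ be a continuous linear surjection. Let $h$ be locally Lipschitz on an open convex set $X\subset E$, and locally $\gamma$-Lipschitz off $P^{-1}(F)$. Then for $x\in X$ and $p\in\partial^Ch(x)$,

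$$\langle p,u\rangle\le\gamma\|u\|\quad\text{whenever }\langle a',Pu\rangle=0\text{ for some }a'\in A.\tag{3.2}$$

Indeed, by (a), each segment of $X$ in such a direction is a limit of segments missing $P^{-1}(F)$. Hence $h$ is $\gamma$-Lipschitz on it.

We now enlarge a subdifferential on $F$ without changing the function there to first order. Related results on prescribed subdifferentials are in [2, 5]. The interpolation on a logarithmic scale is the classical device of slowly turning spirals, as in [7].

***Lemma 3.2*** *Let $F$ be a nonempty compact nowhere dense subset of a finite dimensional space $Y$. Let $K\subset Y^\star$ be compact and connected, and let $e\colon Y\to Y^\star$ be continuous. Suppose that $\varphi$ is Lipschitz, is $C^1$ off $F$, and satisfies $\partial^F\varphi(y)\subset e(y)+K$ everywhere. Then there is a compactly supported function $d$, smooth off $F$, with $\operatorname{Lip}d\le\operatorname{diam}K+2$, such that*

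$$d(y)=0,\quad\nabla d(y)=0,\quad\partial^L(\varphi+d)(y)=e(y)+K\qquad\text{for }y\in F.$$

**Proof** Measure distances in $Y$ with an auxiliary Euclidean norm. Choose a sequence $(x_j,q_j)$ in $F\times K$ having every point of $F\times K$ as a cluster point. Choose $y_j\notin F$ with $|y_j-x_j|<1/j$, such that the numbers $\delta_j=\operatorname{dist}(y_j,F)$ satisfy $\delta_{j+1}<\delta_j/4$. Put $k_j=\nabla\varphi(y_j)-e(y_j)\in K$.

Let $B_j$ be a closed ball around $y_j$, of radius $\rho_j<\min\{\delta_j/2,\delta_j^2\}$, on which $\|\nabla\varphi-e-k_j\|<1/j$. These balls are disjoint. The open $1/j$-neighborhood of $K$ is connected, so it contains a smooth path $\pi_j$ equal to $q_j$ on $]-\infty,-2]$ and to $k_j$ on $[-1,+\infty[$. Put

$$d_j(y)=\big\langle\pi_j\big(\varepsilon_j\log(|y-y_j|/\rho_j)\big)-k_j,\ y-y_j\big\rangle,\qquad d_j(y_j)=0.$$

This function is smooth and supported in $B_j$. For small $\varepsilon_j>0$, its gradient differs from $\pi_j(\cdots)-k_j$ by less than $1/j$.

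The sum $d=\sum d_j$ has the stated Lipschitz bound, and $d=O(\operatorname{dist}(\cdot,F)^2)$. On $B_j$, the vector $\nabla(\varphi+d)-e$ is within $3/j$ of $K$, and at $y_j$ it equals $q_j$. Outside the balls, $\partial^F(\varphi+d)=\partial^F\varphi$. A sequence converging to a point of $F$ visits each ball only finitely often, so the formula for $\partial^L(\varphi+d)$ follows. ∎

***Lemma 3.3*** *Let $P\colon E\to Y$ be the quotient map onto a finite dimensional quotient of $E$. Let $d$ be given by Lemma 3.2 with $\varphi=0$, $e=0$ and $K=b\mathbb B$, where $b>0$. Then $g=d\circ P$ is Fréchet differentiable, and for either subdifferential:*

(a) *$\bar\omega_g(\gamma)\le\gamma+b$;*

(b) *$\omega_g(\gamma)\ge\operatorname{Lip}h$ for every $(\gamma+b)$-Lipschitz function $h$ on $Y$ that is locally $\gamma$-Lipschitz off $F$.*

**Proof** The function $d$ is differentiable everywhere, and $\partial g(x)\subset\nabla g(x)+b\mathbb B$. For a $\gamma$-admissible $f$ we therefore have $\partial^Cf(x)\subset\nabla g(x)+(\gamma+b)\mathbb B$. So the upper Dini derivatives of $f-g$ in unit directions are at most $\gamma+b$. This gives (a).

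For (b), the inclusion $\partial^F(d+h)\subset\partial^Ld+\gamma\mathbb B$ holds both on and off $F$. Its right side has closed graph and convex values, so it also contains $\partial^L(d+h)$ and $\partial^C(d+h)$. By (P2), $g+h\circ P$ is $\gamma$-admissible. Finally, $\operatorname{Lip}(h\circ P)=\operatorname{Lip}h$. ∎

***Corollary 3.1*** *For each $b>0$ there is a Fréchet differentiable block $g$ with $\operatorname{Lip}g\le2b+2$ and $\omega_g(\gamma)=\bar\omega_g(\gamma)=\gamma+b$, for either subdifferential.*

**Proof** Take $Y=\mathbb R$, $P=a$, and a Cantor set $F$ of positive measure. Lemma 3.3(b) with $h(t)=b\int_0^t1_F$ gives $\omega_g(0)\ge b$. Now use (1.3) and Lemma 3.3(a). ∎

## 4 $\gamma$-Inclusion of Clarke Subdifferentials

We show that Proposition 3.1 contains all the restrictions on a Clarke modulus.

***Theorem 4.1*** *Let $E$ be a Banach space of dimension at least two, and let $\omega\colon[0,+\infty[\,\to[0,+\infty]$. The following are equivalent:*

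(a) *$\omega=\omega_g^C$ for some locally Lipschitz $g\colon E\to\mathbb R$;*

(b) *$\omega$ satisfies (1.3), and $\omega(\gamma)/\gamma$ is nonincreasing on $]0,+\infty[$.*

*In that case $g$ can be chosen Fréchet differentiable, with $\bar\omega_g^C=\omega$. It can also be chosen globally Lipschitz if and only if $\omega(\gamma)-\gamma$ is bounded.*

**Proof** Proposition 3.1 gives both necessity statements. For the converse, let $s>0$ and $1<R'<R$. We first construct a differentiable block $g$ with

$$\omega_g^C(s)>R's,\qquad\bar\omega_g^C(\gamma)\le\min\{R\gamma,\ \gamma+(R-1)s\}.\tag{4.1}$$

Choose $\tilde a\in E^\star$ linearly independent of $a$, and put $a_\theta=a\cos\theta+\tilde a\sin\theta$. For $t\in[0,\pi]$ define

$$N_t(p)=\max_{0\le\theta\le t}\operatorname{dist}(p,\mathbb Ra_\theta),\qquad\mu(t)=\inf_{\|p\|=1}N_t(p).$$

When $\|p\|=1$, a nearest multiple of $a_\theta$ has norm at most $2$. The distances are therefore Lipschitz in $\theta$ uniformly in such $p$, and $\mu$ is continuous. Clearly $\mu(0)=0$. By the Hahn–Banach theorem,

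$$\operatorname{dist}(p,\mathbb Ra_\theta)=\|p|_{\ker a_\theta}\|.\tag{4.2}$$

Every vector lies in one of these kernels, so $\mu(\pi)=1$.

Fix $t$ with $\mu(t)=1/R$. Then $\|\cdot\|\le RN_t$ on $E^\star$, and some $p_0$ has $N_t(p_0)<1$ and $\|p_0\|>R'$. Let $Y$ be the quotient of $E$ whose dual is $\operatorname{span}\{a,\tilde a,p_0\}$. Lemma 3.1 with $A=\{a_\theta:0\le\theta\le t\}$ gives $F$ and $h_*$. Let $g$ be given by Lemma 3.3 for this $F$ and $b=(R-1)s$. It is a block, since $a\in Y^\star$.

Lemma 3.3, with $h=sh_*$, gives $\omega_g^C(s)>R's$ and $\bar\omega_g^C(\gamma)\le\gamma+b$. If $f$ is $\gamma$-admissible on $X$, then (3.2) and (4.2) show that each Clarke subgradient $p$ of $f-g$ has $N_t(p)\le\gamma$. Thus $\|p\|\le R\gamma$, and (4.1) is proved.

Now assume (b). Apply Proposition 3.2 to the family consisting of:

- the zero block;
- the blocks of Corollary 3.1 with rational $0<b\le\omega(0)$;
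- the blocks (4.1) with rational $s>0$ and rational $1<R'<R\le\omega(s)/s$.

Each of them satisfies $\bar\omega_{g_i}^C\le\omega$. For the second kind this is (1.3). For the third kind, $R\gamma\le\omega(\gamma)$ when $\gamma\le s$ by the ratio condition, and $\gamma+(R-1)s\le\omega(\gamma)$ when $\gamma\ge s$ by (1.3).

The resulting differentiable function $g$ thus has $\bar\omega_g^C\le\omega$, and $\omega_g^C=\omega$ at all nonnegative rationals. For rational $0<s<\gamma$ we get

$$\omega_g^C(\gamma)\ge\omega(s)\ge(s/\gamma)\,\omega(\gamma),$$

so equality holds everywhere. Finally, if $\omega(\gamma)-\gamma\le M$ for all $\gamma$, then every $b$ used is at most $M$, and $\operatorname{Lip}g\le2M+2$. ∎

For example, take $\omega(0)=0$ and $\omega(\gamma)=1+\gamma$ for $\gamma>0$. We get a differentiable Lipschitz function that is determined by its Clarke subdifferential on every open convex set, but admits no estimate tending to zero with $\gamma$. Likewise $C\gamma$ is an optimal modulus for every $C\ge1$, and so is $\gamma+\gamma^\alpha$ for every $\alpha\in\,]0,1[$.

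***Remark 4.1*** The assumption on the dimension is necessary. On $\mathbb R$, let $f$ be $\gamma$-admissible, project $f'(x)$ onto the interval $\partial^Cg(x)$, and integrate. This gives a $0$-admissible $f_0$ with $\operatorname{Lip}(f-f_0)\le\gamma$. Hence $\omega_g^C(\gamma)=\omega_g^C(0)+\gamma$ on the line.

## 5 $\gamma$-Inclusion of Limiting Subdifferentials

Let $\mathbb S$ be the unit circle of $\mathbb R^2$. On its singular set, our block will have a limiting subdifferential made of a large circle, an annulus on each side of it, and a segment joining the three. The annuli are at distance $2s$ from the circle. For $\gamma<s$, we shall see that an admissible function cannot cross the remaining gaps, and that staying near the circle forces (1.2). At $\gamma=s$ the gaps close.

We first build a function whose subgradients lie on a continuously translated circle and which, on a dense family of lines, mostly uses the two radii parallel to the line. The increment argument below is in the spirit of convex integration; compare [6]. By a *pair* $(\varphi,n)$ we mean smooth maps $\varphi\colon\mathbb R^2\to\mathbb R$ and $n\colon\mathbb R^2\to\mathbb S$. Its *offset* is $e=\nabla\varphi-n$.

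***Lemma 5.1*** *Let $F$ be a compact subset of an open set $W\subset\mathbb R^2$, let $\ell$ be a line with unit direction $v$, and let $0<\varepsilon<1$. Any pair can be modified on a compact subset of $W$, changing $\varphi$ and $e$ uniformly by less than $\varepsilon$, so that the new field $n$ is within $\varepsilon$ of $\{v,-v\}$ on $F\cap\ell$, except on a set of length less than $\varepsilon$.*

**Proof** We may suppose that $\ell=\{y_2=0\}$ and that $F\cap\ell$ has length $l>0$. Let $\mathcal P$ be the set of pairs $(\varphi',n')$ that agree with $(\varphi,n)$ outside a compact subset of $W$ and satisfy

$$|\varphi'-\varphi|<\varepsilon\ \text{ and }\ |e'-e|<\varepsilon\ \text{ on }\mathbb R^2,\qquad|e'-e|<\varepsilon/2\ \text{ on }\ell.$$

Put $J(n')=\int_{F\cap\ell}(n_2')^2$. Since $\operatorname{dist}(n',\{v,-v\})\le2|n_2'|$, it suffices to show that $\inf_{\mathcal P}J=0$.

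Fix a pair in $\mathcal P$ and put $\tau=\varepsilon/8$. Choose a smooth $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $F\cap\ell$ and compactly supported in $W\cap\{|e'-e|<\varepsilon/2\}$. With $z=\tau\zeta\sin(my_1)$, define

$$n''=\Big(n_1'+z(n_2')^2,\ \ n_2'\sqrt{1-2zn_1'-z^2(n_2')^2}\Big).$$

This is a smooth unit field. We have $n''-n'=(\alpha\sin(my_1),\beta)$, where $\alpha=\tau\zeta(n_2')^2$ does not depend on $m$, and $|\beta|\le3\tau$. Put

$$\varphi''=\varphi'-\frac{\alpha}{m}\cos(my_1)+\delta\beta\arctan\frac{y_2}{\delta}.$$

All changes take place on the support of $\zeta$, and

$$e''-e'=\Big(0,\ -\frac{\beta y_2^2}{\delta^2+y_2^2}\Big)+O(1/m)+O_m(\delta).$$

The first term vanishes on $\ell$ and has norm at most $3\varepsilon/8$. Hence $(\varphi'',n'')\in\mathcal P$ if $m$ is large and then $\delta$ is small. By the Riemann–Lebesgue lemma and the Cauchy–Schwarz inequality,

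$$\inf_{\mathcal P}J\le\lim_{m\to\infty}J(n'')=J(n')-\frac{\tau^2}{2}\int_{F\cap\ell}(n_2')^4\le J(n')-\frac{\tau^2}{2l}J(n')^2.$$

Letting $J(n')$ tend to the infimum shows that the infimum is zero. ∎

***Lemma 5.2*** *Let $F\subset\mathbb R^2$ be nonempty and compact, and let $r>0$. Let $(z_j,v_j)$ be dense in $\mathbb R^2\times\mathbb S$, and put $\ell_j=z_j+\mathbb Rv_j$. There are a Lipschitz function $\varphi$, smooth off $F$, and a continuous field $e$ with $|e|\le r/3$, such that*

$$\partial^L\varphi(y)\subset e(y)+r\mathbb S\quad\text{for all }y.\tag{5.1}$$

*Moreover, there are numbers $\rho_j\downarrow0$ and sets $Z_j\subset\ell_j$ of length at most $4^{-j}$ such that each $y\in(F\cap\ell_j)\setminus Z_j$ satisfies, for one choice of sign,*

$$|\varphi(y+z)-\varphi(y)-\langle e(y)\pm rv_j,z\rangle|\le5r4^{-j}\rho_j\quad\text{for }|z|\le\rho_j.\tag{5.2}$$

**Proof** By scaling, take $r=1$. Start from $\varphi_0(y)=y_1$, $n_0=(1,0)$ and $\rho_0=1$. Obtain $(\varphi_j,n_j)$ from the preceding pair by Lemma 5.1, with $\ell=\ell_j$, $W=\{\operatorname{dist}(\cdot,F)<1/j\}$ and $\varepsilon=4^{-j}\rho_{j-1}$. Let $Z_j$ be the exceptional set. Then choose $0<\rho_j\le\rho_{j-1}/2$ such that $|\nabla\varphi_j(y+z)-\nabla\varphi_j(y)|\le4^{-j}$ for $y\in F$ and $|z|\le\rho_j$.

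The functions $\varphi_j$ and their offsets $e_j$ converge uniformly. Their limits satisfy

$$|\varphi-\varphi_j|\le4^{-j}\rho_j,\qquad|e-e_j|\le4^{-j},\qquad|e|\le1/3.$$

The $\varphi_j$ are uniformly Lipschitz, and near each point off $F$ the sequence is eventually constant. Inclusion (5.1) follows from (P4) and the continuity of $e$.

In (5.2), replacing $\varphi$ by $\varphi_j$ costs at most $2\cdot4^{-j}\rho_j$. Linearizing $\varphi_j$ at $y$, replacing $e_j(y)$ by $e(y)$, and replacing $n_j(y)$ by $\pm v_j$ cost at most $4^{-j}\rho_j$ each. ∎

We use (5.2) by magnifying near points where a directional derivative is almost maximal, a familiar idea in differentiability theory [13]. Let $H$ be a Euclidean space containing $\mathbb R^2$, and let $P$ be the orthogonal projection onto $\mathbb R^2$. For a Lipschitz function $h$ on an open convex set $X\subset H$, put

$$D=\overline{\operatorname{co}}\bigcup_{x\in X}\partial^Ch(x),\qquad\sigma(u)=\max_{p\in D}\langle p,u\rangle.$$

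Then $\sigma(u)$ is the supremum of the quotients $t^{-1}[h(x+tu)-h(x)]$ with $t>0$, and $\operatorname{Lip}h=\max_{p\in D}|p|$.

***Lemma 5.3*** *Let $F,r,\varphi,e$ be as in Lemma 5.2, and let $K\subset\mathbb R^2$ be compact. Suppose that $h$ is Lipschitz on $X$, is locally $\gamma$-Lipschitz off $P^{-1}(F)$, and satisfies*

$$\partial^F(\varphi\circ P+h)(x)\subset e(Px)+K+\gamma\mathbb B\quad\text{for }x\in X.\tag{5.3}$$

*Let $u$ be a unit vector with $Pu\ne0$ and $\sigma(u)>\gamma$, and put $v=Pu/|Pu|$. Then some $p\in D$ satisfies, for one choice of sign,*

$$\langle p,u\rangle=\sigma(u)\quad\text{and}\quad\operatorname{dist}(p\pm rv,K)\le\gamma.$$

**Proof** Fix $\eta>0$ with $\sigma(u)-5\eta>\gamma$. Choose a segment $[x,x+Tu]\subset X$ on which $h$ has mean slope greater than $\sigma(u)-\eta$. Pass to a subsequence with $(z_j,v_j)\to(Px,v)$, and put

$$x_j=x-Px+z_j,\qquad u_j=u-Pu+|Pu|v_j,\qquad\theta_j(t)=h(x_j+tu_j).$$

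Then $|u_j|=1$, $x_j\to x$, $u_j\to u$, and $P(x_j+tu_j)\in\ell_j$.

For large $j$, the two functions $\theta_j'(t)$ and $\rho_j^{-1}[\theta_j(t+\rho_j)-\theta_j(t)]$ are at most $\sigma(u_j)$ almost everywhere on $[0,T]$, and their means exceed $\sigma(u_j)-\eta$. By Markov's inequality, both exceed $\sigma(u_j)-4\eta>\sigma(u)-5\eta$ on a common set of measure at least $T/2$. On that set $\theta_j'(t)>\gamma$, so $P(x_j+tu_j)\in F$.

The set of $t$ with $P(x_j+tu_j)\in Z_j$ has measure at most $4^{-j}/|Pu|$. We can therefore choose a point $w_j=x_j+t_ju_j$ with $Pw_j\in(F\cap\ell_j)\setminus Z_j$ such that the function

$$h_j(z):=\rho_j^{-1}[h(w_j+\rho_jz)-h(w_j)],\qquad|z|\le1,$$

satisfies $h_j(u_j)>\sigma(u)-5\eta$.

Along a further subsequence, the sign in (5.2) at $Pw_j$ is constant, and $h_j$ converges uniformly to a Lipschitz function $h_\infty$. Rescale $\varphi\circ P+h$ in the same way and subtract $\langle e(Pw_j),\cdot\rangle$. By (5.2), the resulting functions converge uniformly to $h_\infty\pm r\langle v,\cdot\rangle$. By (5.3) and the uniform continuity of $e$ near $F$, their Fréchet subgradients are within $\gamma+o(1)$ of $K$. So (P4) shows that almost every gradient of $h_\infty$ belongs to the compact set

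$$\{p\in D:\operatorname{dist}(p\pm rv,K)\le\gamma\}.$$

Since $h_\infty(u)-h_\infty(0)\ge\sigma(u)-5\eta$, (P3) gives a point $p$ of this set with $\langle p,u\rangle\ge\sigma(u)-5\eta$. Let $\eta\downarrow0$ and use compactness. ∎

The next lemma prevents subgradients from crossing a circular gap.

***Lemma 5.4*** *Let $\psi$ be a Lipschitz function and $e$ a continuous field on an open set $\Pi\subset\mathbb R^2$. Let $c,\kappa>0$, and assume that $\big||q-e(y)|-c\big|\ge\kappa$ whenever $y\in\Pi$ and $q\in\partial^F\psi(y)$. Let $G$ be the set of points where $\psi$ is differentiable and $|\nabla\psi-e|>c$.*

(a) *If $G$ is dense in $\Pi$, then $|q-e(y)|\ge c+\kappa$ for all such $y$ and $q$.*

(b) *If $|e|\le c$ and $G$ lies in a compact subset of $\Pi$, then $|q-e(y)|\le c-\kappa$ for all such $y$ and $q$.*

**Proof** Given a compact set $Q\subset\Pi$, choose $\rho>0$ so that $y\in\Pi$ and $|e(y)-e(x)|<\kappa/2$ whenever $x\in Q$ and $|y-x|\le\rho$. For $x\in G\cap Q$ and $M\ge0$, let $y$ minimize

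$$\psi(y)-\langle e(x),y-x\rangle+c|y-x|+M|y-x|^2\quad\text{over }x+\rho\mathbb B.$$

Since $x\in G$, the number $t=|y-x|$ is positive. If $t<\rho$, then

$$q:=e(x)-(c+2Mt)\frac{y-x}{t}\in\partial^F\psi(y).\tag{5.4}$$

(a) Take for $Q$ a closed disc, and take $M=0$. Then (5.4) contradicts the assumed gap, so $t=\rho$. Therefore

$$\min_{|z|=\rho}\,[\psi(x+z)-\langle e(x),z\rangle]\le\psi(x)-c\rho.$$

This holds for all small $\rho$, and by density and continuity it holds for all $x\in Q$. Letting $\rho\downarrow0$ gives $|q-e(x)|\ge c$ for every $q\in\partial^F\psi(x)$. The gap then gives (a).

(b) By (P3), any point $y$ with a Fréchet subgradient $q$ such that $|q-e(y)|>c$ lies in the closure of $G$. So it suffices to show that $G$ is empty.

Suppose that $x\in G$. Take $Q\supset G$ and $M>\operatorname{Lip}\psi/\rho$. Comparison with the value at $x$ gives $\psi(y)\le\psi(x)-Mt^2$, and hence $t<\rho$. The subgradient (5.4) satisfies $|q-e(y)|>c-\kappa/2$, so the gap forces $|q-e(y)|\ge c+\kappa$. Thus $y\in\overline G$ and $2Mt>\kappa/2$. We conclude that

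$$\inf_G\psi\le\psi(x)-\frac{\kappa^2}{16M}\quad\text{for every }x\in G.$$

This is impossible, since $\psi$ is bounded on $Q$. ∎

We can now construct blocks with an exact threshold.

***Proposition 5.1*** *Let $E$ be a Hilbert space of dimension at least two, and let $s>0$ and $1<R'<R$. There is a block $g$ such that:*

(a) *$\omega_g^L(s)>R's$;*

(b) *$\bar\omega_g^L(\gamma)=\gamma$ for $0\le\gamma<s$;*

(c) *$\bar\omega_g^L(\gamma)\le\max\{\gamma+(R-1)s,\ \min\{R,18\}\gamma\}$ for $\gamma\ge s$.*

**Proof** Identify a plane of $E$ with $\mathbb R^2$ so that $a$ is the first coordinate, and let $P$ be the orthogonal projection onto it. Put

$$V=\{v\in\mathbb R^2:|v_1|\le|v|/R\}.$$

Let $A$ consist of the unit normals to the lines contained in $V$. In Lemma 3.1 we then have $N(p)=\max_{v\in V\cap\mathbb S}\langle p,v\rangle\ge|p|/R$, with equality on the first axis. That lemma gives $F$ and $h_*$.

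Put $b=\max\{R-1,2\}s$ and $r=144Rb$. Note that $(R+1)s\le2b$. Define

$$K=r\mathbb S\ \cup\ \{k:2s\le\big||k|-r\big|\le b\}\ \cup\ \{(0,t):|t-r|\le b\}.$$

We call these three parts the circle, the annuli and the bridge. The set $K$ is compact and connected. Take $\varphi$ and $e$ from Lemma 5.2, then $d$ from Lemma 3.2, and put $g=(\varphi+d)\circ P$.

We prove (a)–(c) for this $g$. To obtain a block, multiply $\varphi+d$ by a smooth compactly supported function equal to $1$ near $F$. This changes $g$ by a $C^1$ function, so it changes neither modulus.

*Step 1: proof of (a).* Since $Rs\le b+s$, we have $r\mathbb S+Rs\mathbb B\subset K+s\mathbb B$. At points of $F$, (P2) and (5.1) therefore give

$$\partial^F(\varphi+d+sh_*)=\partial^F(\varphi+sh_*)\subset e+K+s\mathbb B=\partial^L(\varphi+d)+s\mathbb B.$$

The inclusion between the first and last sets also holds off $F$, where $sh_*$ is locally $s$-Lipschitz. Passing to limits and using (P2), we see that $g+sh_*\circ P$ is $s$-admissible. This proves (a).

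*Step 2: general estimates.* Let $f$ be $\gamma$-admissible on $X$, and put $h=f-g$ and $L=\operatorname{Lip}h$. By (P2), admissibility passes to affine subspaces whose direction contains $\mathbb R^2$. Any two points lie in such a subspace of dimension at most three. So we may assume that $E=\mathbb R^2$ or $E=\mathbb R^3$. In the second case, an estimate proved in the plane applies to all slices parallel to $\mathbb R^2$, and hence bounds $|Pp|$ for $p\in D$.

Off $P^{-1}(F)$, the function $h$ is locally $\gamma$-Lipschitz, so (5.3) holds there even with $r\mathbb S$ in place of $K$. On $P^{-1}(F)$, (5.3) holds by admissibility, because $\nabla d=0$ on $F$. By Remark 3.1,

$$\langle p,u\rangle\le\gamma|u|\quad\text{for }p\in D\text{ and }Pu\in V.\tag{5.5}$$

Given $p\in D$, choose $v\in V$ with $|v|=|Pp|$ and $\langle Pp,v\rangle\ge|Pp|^2/R$. Applying (5.5) to $u=v+p-Pp$ gives

$$L\le R\gamma.\tag{5.6}$$

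Suppose that $L>\gamma$, and take $\bar p\in D$ with $|\bar p|=L$. It is the only maximizer of $\langle\cdot,\bar p\rangle$ on $D$, and $P\bar p\notin V$ by (5.5). Lemma 5.3 thus yields, for one choice of sign,

$$\operatorname{dist}(\bar p\pm r\bar v,K)\le\gamma,\qquad\text{where }\bar v=P\bar p/|P\bar p|\notin V.\tag{5.7}$$

*Step 3: proof of (b).* Let $\gamma<s$, and suppose first that $E=\mathbb R^2$. Take $q\in\partial^F(\varphi+h)(y)-e(y)$. We claim that

$$\big||q|-r\big|\notin\,]\gamma,2s-\gamma[.\tag{5.8}$$

By (5.3), $q$ is within $\gamma$ of $K$. The claim is clear if $q$ is within $\gamma$ of the circle or of the annuli. Otherwise it is within $\gamma$ of the bridge, and $|q_1|<s$. By (P2), $q=k+p$ with $k\in r\mathbb S$ and $p\in D$. Then (5.6) gives $|k_1|\le(R+1)s\le r/R$ and $|q|\ge r-Rs\ge Rs$. So both $k$ and $q$ belong to $V$, and (5.5) gives

$$r-\gamma\le\langle q,k/r\rangle\le|q|=\langle k+p,q/|q|\rangle\le r+\gamma.$$

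This proves (5.8).

By Lemma 3.1(a), each point of $X$ lies in an open quadrilateral $\Pi$ whose closure is in $X$ and whose sides miss $F$. The set $F\cap\Pi$ is compact and nowhere dense, and off this set $\big||q|-r\big|\le\gamma$. By (5.8), Lemma 5.4 applies on $\Pi$ to $\psi=\varphi+h$ with $\kappa=s-\gamma$. Use part (a) with $c=r-s$ and part (b) with $c=r+s$. They show that $\big||q|-r\big|\le\gamma$ everywhere. In other words, (5.3) holds on $X$ with $r\mathbb S$ in place of $K$.

If $L>\gamma$, then (5.7) also holds with $r\mathbb S$ in place of $K$. Since $L\le r$, it reads $L\le\gamma$, a contradiction.

Now let $E=\mathbb R^3$ and suppose that $L>\gamma$. The planar case gives $|P\bar p|\le\gamma<s$. The point $P\bar p\pm r\bar v$ is at distance $|P\bar p|$ from the circle and at distance more than $s$ from the annuli. Since $\bar v\notin V$, its distance from the bridge is at least $r/R-s>s$. So the left side of (5.7) equals $|\bar p|=L$, again a contradiction. Together with (1.3), this proves (b).

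*Step 4: proof of (c).* Put $\lambda=\gamma+b$. If $\lambda>r/8$, then $\gamma>17b$. In this case either $L\le\gamma$, or (5.7) gives

$$L\le2r+\lambda<17\lambda<18\gamma.$$

Suppose now that $\lambda\le r/8$. We show that $L\le\lambda$, and may assume that $L>\gamma$. If $|P\bar p|\le r$, then (5.7) and the inclusion $K\subset\{k:\big||k|-r\big|\le b\}$ give

$$\big((|P\bar p|-b)^+\big)^2+|\bar p-P\bar p|^2\le\gamma^2,$$

whence $L\le\lambda$. It remains to exclude $|P\bar p|>r$. It is enough to do so in the plane, since the planar bound then gives $|P\bar p|\le\lambda$ in $\mathbb R^3$.

So let $E=\mathbb R^2$ and $L>r$. The sign in (5.7) must be negative, and $L\ge2r-\lambda$. By (5.5), all $p\in D$ have $|p_2|\le\lambda$. Hence $|\bar p_1|\ge2r-2\lambda$. Choose $u=(\pm1/2,\pm\sqrt3/2)$ with the signs of the coordinates of $\bar p$. Then $\sigma(u)\ge r-\lambda>\gamma$. The point $p$ supplied by Lemma 5.3 for this $u$ has $|p_1|\ge2r-4\lambda\ge3r/2$. For either sign, therefore,

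$$|p\pm ru|\ge\sqrt{p_1^2-|p_1|r+r^2}-\lambda\ge\frac{\sqrt7}{2}\,r-\lambda>r+\lambda.$$

This contradicts $\operatorname{dist}(p\pm ru,K)\le\gamma$.

With (5.6), we have proved that $L\le\min\{R\gamma,\max\{\gamma+b,18\gamma\}\}$. For $\gamma\ge s$ we have $\gamma+b\le\max\{\gamma+(R-1)s,3\gamma\}$, and (c) follows. ∎

***Theorem 5.1*** *Let $E$ be a Hilbert space of dimension at least two. Let $\omega\colon[0,+\infty[\,\to[0,+\infty]$ satisfy (1.3), and suppose that $\min\{\omega(\gamma)/\gamma,18\}$ is nondecreasing on $]0,+\infty[$. Then there is a locally Lipschitz function $g\colon E\to\mathbb R$ with*

$$\omega_g^L=\bar\omega_g^L=\omega.$$

**Proof** Let $S$ be the countable set consisting of the positive rationals and the positive points where $\omega$ is not left continuous. Apply Proposition 3.2 to the family consisting of:

- the zero block;
- the blocks of Corollary 3.1 with rational $0<b\le\omega(0)$;
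- the blocks of Proposition 5.1 with $s\in S$ and rational $1<R'<R\le\omega(s)/s$.

For a block of the third kind and $\gamma\ge s$, the two hypotheses give $\gamma+(R-1)s\le\omega(\gamma)$ and $\min\{R,18\}\gamma\le\omega(\gamma)$. So every block satisfies $\bar\omega_{g_i}^L\le\omega$. The resulting $g$ has $\bar\omega_g^L\le\omega$, and $\omega_g^L=\omega$ on $S\cup\{0\}$. Equality at the other points follows from the monotonicity of $\omega_g^L$ and the left continuity of $\omega$ there. ∎

***Corollary 5.1*** *Let $E$ be a Hilbert space of dimension at least two. For a Lipschitz function $g$ on $E$, let $\Gamma_g$ be the set of $\gamma\ge0$ for which (1.1) implies (1.2) for every proper lower semicontinuous $f$.*

(a) *For the Clarke subdifferential, the sets $\Gamma_g$ that occur are exactly $\varnothing$, $\{0\}$ and $[0,+\infty[$.*

(b) *For the limiting subdifferential, they are exactly these three sets and the intervals $[0,s[$ and $[0,s]$ with $s>0$. In the case $[0,s[$, the ratio $\omega_g^L(s)/s$ can exceed any given number.*

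**Proof** By (1.3), $\Gamma_g$ is an initial interval. Part (a) follows from Proposition 3.1(b) and Theorem 4.1.

For (b), the zero function gives $[0,+\infty[$ and Corollary 3.1 gives $\varnothing$. Proposition 5.1 gives $[0,s[$ and the last assertion. To obtain $[0,s]$ for $s\ge0$, fix a block $g_1$ from Proposition 5.1 with threshold $1$. For $t>0$, the block $tg_1$ has threshold $t$. Apply Proposition 3.2 to the blocks $(s+1/i)g_1$, $i\ge1$, whose Lipschitz constants are bounded. ∎

As an extreme case of Theorem 5.1, there is a locally Lipschitz $g$ with $\omega_g^L(\gamma)=\gamma$ for $\gamma<1$ and $\omega_g^L(\gamma)=+\infty$ for $\gamma\ge1$. By Proposition 3.1, its Clarke modulus is infinite for every $\gamma>0$. For globally Lipschitz $g$, Proposition 3.1(c) shows that a threshold is unavoidable: if the Clarke form of (1.2) fails at some $\gamma$, then the limiting form fails at some finite $\gamma$ too.

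Finally, whenever $\omega$ satisfies (1.3), Theorem 5.1 applies to $\omega(\gamma)+17\gamma$, which lies between $\omega$ and $18\omega$. We do not claim that the constant $18$ is optimal.

## References

[1] J. M. Borwein and W. B. Moors, *Essentially smooth Lipschitz functions.* J. Funct. Anal. **149**(1997), 305–351.

[2] J. M. Borwein, W. B. Moors and X. Wang, *Generalized subdifferentials: a Baire categorical approach.* Trans. Amer. Math. Soc. **353**(2001), 3875–3893.

[3] J. M. Borwein and X. Wang, *Distinct differentiable functions may share the same Clarke subdifferential at all points.* Proc. Amer. Math. Soc. **125**(1997), 807–813.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[5] A. Daniilidis, R. Deville and S. Tapia-García, *All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function.* Proc. London Math. Soc. (3) **129**(2024), e70007.

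[6] C. De Lellis and L. Székelyhidi Jr., *The Euler equations as a differential inclusion.* Ann. of Math. (2) **170**(2009), 1417–1436.

[7] F. John, *Rotation and strain.* Comm. Pure Appl. Math. **14**(1961), 391–413.

[8] S. Kalmykov, L. V. Kovalev and T. Rajala, *Removable sets for intrinsic metric and for holomorphic functions.* arXiv:1707.07363.

[9] M. Lassonde, *Upper semismooth functions and the subdifferential determination property.* arXiv:1703.03069.

[10] M. Lassonde, *Links between functions and subdifferentials.* arXiv:1802.06303.

[11] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I.* Springer, Berlin, 2006.

[12] H. V. Ngai, D. T. Luc and M. Théra, *Approximate convex functions.* J. Nonlinear Convex Anal. **1**(2000), 155–176.

[13] D. Preiss, *Differentiability of Lipschitz functions on Banach spaces.* J. Funct. Anal. **91**(1990), 312–345.

[14] R. T. Rockafellar, *On the maximal monotonicity of subdifferential mappings.* Pacific J. Math. **33**(1970), 209–216.

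[15] R. T. Rockafellar, *Favorable classes of Lipschitz-continuous functions in subgradient optimization.* In: Progress in Nondifferentiable Optimization (E. Nurminski, ed.), IIASA, Laxenburg, 1982, pp. 125–143.

[16] L. Thibault and D. Zagrodny, *Integration of subdifferentials of lower semicontinuous functions on Banach spaces.* J. Math. Anal. Appl. **189**(1995), 33–58.

[17] L. Thibault and D. Zagrodny, *Enlarged inclusion of subdifferentials.* Canad. Math. Bull. **48**(2005), 283–301.

[18] L. Thibault and D. Zagrodny, *Subdifferential determination of essentially directionally smooth functions in Banach space.* SIAM J. Optim. **20**(2010), 2300–2326.

[19] L. Zajíček, *Generic Fréchet differentiability on Asplund spaces via a.e. strict differentiability on many lines.* J. Convex Anal. **19**(2012), 23–48.
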